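# A Trichotomy for Equilibria of Federated Learning Games with Arbitrary Costs and Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang and Zuazua model incentives in federated learning (FL) by a potential game in which the price of training effort rises with the aggregate effort. For one effort level per client and quadratic costs, they show that the Nash equilibrium (NE) is unique at all reward factors but one. We classify these games, with a positive base price, for arbitrary compact sets of multi-round efforts and arbitrary costs. The outcome depends only on the clients' profit functions. The NE is always unique if and only if every profit function is concave in the squared prices. If this fails but every profit function is supermodular, a greatest NE still exists. In both cases, the NE that is best for the server can be approximated in polynomial time. There is no other well-behaved case: for every remaining family of clients, the NEs encode the independent sets of graphs, and the best NE is NP-hard to approximate. Total budgets fall in this last class, whatever the cost. For total budgets with quadratic costs, we also prove that the critical reward factor is a computational threshold. An exact NE can be found in polynomial time up to it, and the problem is CLS-complete immediately above it.

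## 1. Introduction

In federated learning (FL), a server relies on clients to carry out local training (McMahan et al., 2017). Liu et al. (2026) let the clients choose their own training efforts. The server pays a unit price proportional to the aggregate effort, and controls the constant of proportionality $\lambda$, called the reward factor. The result is a potential game that resembles Cournot competition with an increasing price.

### 1.1. Motivations

**Uniqueness without concavity.** Suppose that each client chooses one effort level from an interval and has a quadratic cost. Liu et al. (2026) prove that the Nash equilibrium (NE) is then unique except at one critical value $\lambda^*$, where it can jump. This is surprising, because the potential is not concave above $\lambda^*$, and strong positive feedback usually creates several equilibria.

**Beyond the stationary quadratic model.** Their proof rests on a scalar piecewise linear equation. Real clients spread limited resources over several rounds, train for whole numbers of epochs, and need not have quadratic costs. Liu et al. leave open the cases of general costs, coupled multidimensional efforts and round-dependent rewards. We therefore ask:

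- For which costs and constraints does the reward rule determine a unique outcome?
- When it does not, how complicated is the set of NEs, and can the server compute how much effort its rewards can sustain?

### 1.2. Main Results

A client is described by a *technology*, that is, a compact set $K$ of effort vectors and a cost $c$. Its profit function is $\pi(p)=\max_{s\in K}\{\langle p,s\rangle-c(s)\}$. We call the technology *root-concave* if $\pi(\sqrt{v_1},\dots,\sqrt{v_d})$ is concave in $v$, and *supermodular* if $\pi$ is supermodular. We fix a family of technologies and consider all FL games built from it, with a positive base price in every round. No convexity or smoothness of $K$ or $c$ is assumed.

1. **Uniqueness.** Every game has a unique NE if and only if all technologies are root-concave. The best-response algorithm then converges geometrically for all reward factors (Theorem 3.1).

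2. **Independent sets.** Suppose that one technology is not root-concave and one is not supermodular. Then the NEs can reproduce the independent sets of a subdivision of any graph of maximum degree three (Theorem 3.3). This is the central result. It applies however slight the two violations are.

3. **Order.** Every game has a greatest NE if and only if the technologies are all root-concave or all supermodular (Theorem 3.4).

4. **A complexity dichotomy.** In these two cases, the greatest NE can be approximated in polynomial time. In every other case, approximating the best equilibrium effort is NP-hard (Theorem 3.5).

5. **A computational transition at $\lambda^*$.** For total budgets and quadratic costs, finding any exact NE takes polynomial time if $\lambda\le\lambda^*$. It is CLS-complete if $\lambda\le(1+\eta)\lambda^*$ is allowed, for any fixed $\eta>0$ (Theorem 3.6).

**Table 1.** The trichotomy.

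| Family of technologies | Set of NEs | Approximating the best NE |
|---|---|---|
| All root-concave | One point | Polynomial time |
| All supermodular, not all root-concave | May have several points, has a greatest one | Polynomial time |
| Any other family | Can encode independent sets | NP-hard |

### 1.3. Related Work

#### 1.3.1. Sufficient Conditions for Uniqueness

The standard conditions use concavity or monotonicity (Rosen, 1965; Parise and Ozdaglar, 2019). With an increasing price, they require small reward factors. Belhaj et al. (2014) and Liu et al. (2026) obtain uniqueness under strong complementarities for scalar actions. Our condition allows vector efforts whose coordinates compete with one another, and it is necessary as well as sufficient.

The sufficiency proof uses hidden concavity in squared variables. This device is classical for sublinear elliptic equations (Brezis and Oswald, 1986; Díaz and Saá, 1987) and in quadratic optimization (Kim and Kojima, 2003).

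#### 1.3.2. Supermodular Games

Greatest equilibria and monotone iteration are due to Topkis (1979), Vives (1990), and Milgrom and Roberts (1990). Our treatment of supermodular technologies adapts their argument to an assumption on the profit function alone. The new point is that root-concavity is the only other way to guarantee a greatest NE.

#### 1.3.3. Classification and Complexity Results

For congestion games, where externalities are negative, Milchtaich (2005) and Harks and Timmermans (2018) study which strategy sets guarantee uniqueness. Independent sets describe equilibria of local public goods games (Bramoullé and Kranton, 2007). There, substitution between neighbors is built into the payoffs, whereas here every externality raises a price.

Our dichotomy is in the spirit of those for valued constraint satisfaction over finite domains (Kolmogorov and Živný, 2013; Thapper and Živný, 2016). Over the rationals, Bodirsky et al. (2019) show that submodularity is a maximal tractable class of piecewise linear homogeneous functions. These works concern global optima. We must control all equilibria, including unstable ones.

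Hajiaghayi and Mahdavi (2026) give complexity thresholds for Cournot networks with decreasing prices. Theorem 3.6 builds on the CLS-completeness of KKT points of quadratic programs (Fearnley et al., 2024).

### 1.4. Notation

We write $[m]=\{1,\dots,m\}$. Inequalities, products, squares and square roots of vectors are coordinatewise. A scalar added to a vector is added to each coordinate. The subdifferential of a convex function $f$ is $\partial f$.

A function $f$ on $(0,\infty)^n$ is *root-concave* if $v\mapsto f(\sqrt v)$ is concave. It is *supermodular* if $f(p\vee q)+f(p\wedge q)\ge f(p)+f(q)$. We use two standard facts (Topkis, 1998, Sections 2.6 and 2.7). Supermodularity on $(0,\infty)^n$ is equivalent to increasing differences in every pair of coordinates. A finite partial supremum of a supermodular function on a product of lattices is supermodular.

All equilibria are in pure strategies. A profile is an $\epsilon$-NE if no client can gain more than $\epsilon$ by deviating. An NE $s$ is *greatest* if $s\ge s'$ for every NE $s'$.

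### 1.5. Outline of the Paper

Section 2 defines the games and the two classes of technologies. Section 3 states the results, and Section 4 proves them. Section 5 lists open questions.

## 2. FL Games with General Technologies

### 2.1. Clients and Rewards

**Definition 2.1 (Technology).** A technology is a pair $(K,c)$. The set $K\subset\mathbb R_+^{n}$ is nonempty and compact, and no coordinate vanishes identically on it. The cost $c\colon K\to\mathbb R$ is bounded and lower semi-continuous. The profit function is
$$\pi(p)=\max_{s\in K}\{\langle p,s\rangle-c(s)\}.$$

Throughout, $\mathcal F$ is a finite family of technologies. Their dimensions are at most $d$, and all their efforts are at most $Q\ge1$. Each profit function is convex, nondecreasing and $Q$-Lipschitz in each coordinate.

**Definition 2.2 (Game over $\mathcal F$).** Each round $t\in[T]$ has a base price $a_t>0$ and a reward factor $\lambda_t>0$. Each client $i\in[m]$ has a weight $\rho_i>0$, a cost coefficient $\alpha_i>0$ and a technology $(K_i,c_i)\in\mathcal F$. The coordinates of $K_i$ are assigned to distinct rounds, which form a set $A_i\subseteq[T]$. The client chooses $s_i\in K_i$, and $s_i^t=0$ for $t\notin A_i$. Aggregate efforts, prices and payoffs are
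$$x_t=\sum_{i}\rho_is_i^t,\qquad p_t(s)=a_t+\lambda_tx_t,\qquad P_i(s)=\sum_{t}p_t(s)s_i^t-\alpha_ic_i(s_i).\tag{2.1}$$

The reward rule of Liu et al. (2026) has $a_t=0$ and $\lambda_t=\lambda$. In their model, a client whose minimum and maximum efforts coincide acts exactly as a positive base price. We do not normalize the weights, since multiplying all $\rho_i$ and dividing all $\lambda_t$ by one constant leaves the payoffs unchanged.

### 2.2. Potential and Existence

As in Liu et al. (2026), a deviation of client $i$ changes
$$P(s)=\sum_t\Big(a_tx_t+\frac{\lambda_t}2x_t^2+\frac{\lambda_t}2\sum_i\rho_i^2(s_i^t)^2\Big)-\sum_i\rho_i\alpha_ic_i(s_i)\tag{2.2}$$
by $\rho_i$ times the change in $P_i$. The function $P$ is upper semi-continuous on a compact set. It therefore has a maximizer, which is an NE.

For $t\in A_i$, let $z_i^t(s)=a_t+\lambda_t\sum_{j\ne i}\rho_js_j^t$. Client $i$ solves the following problem at $z=z_i(s)$:
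$$W_i(z)=\max_{s_i\in K_i}\Big\{\langle z,s_i\rangle+\rho_i\sum_t\lambda_t(s_i^t)^2-\alpha_ic_i(s_i)\Big\}.\tag{2.3}$$
A *$\delta$-response at $z$* is a strategy whose value in (2.3) is at least $W_i(z)-\delta$. The *best-response algorithm* lets the clients take exact best responses in cyclic order.

### 2.3. Two Classes of Technologies

**Definition 2.3.** A technology is root-concave, or supermodular, if its profit function has that property on the open positive orthant. The family $\mathcal F$ has the property if all its members do.

In dimension one, root-concavity says that the effort supplied, divided by the price, is nonincreasing in the price.

**Example 2.4.** Three observations settle the usual models.

- If $\{s^2:s\in K\}$ is convex and $u\mapsto c(\sqrt u)$ is convex, the technology is root-concave. Indeed, $\pi(\sqrt v)$ is a partial maximum of the jointly concave function $\sum_t\sqrt{u_tv_t}-c(\sqrt u)$.
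- If $K$ is a sublattice and $c$ is submodular, the technology is supermodular.
- Both properties pass from $\pi$ to the support function of $K$, which equals $\lim_{\alpha\to0}\alpha\pi(p/\alpha)$. For a total budget $B$, this is $B\max_tp_t$, which has neither property. For a Euclidean budget, it is a multiple of $\|p\|_2$, which is not supermodular.

Together with the one-dimensional criterion, these give Table 2.

**Table 2.** Examples of technologies.

| Feasible efforts | Cost | Root-concave | Supermodular |
|---|---|---|---|
| An interval, per round or stationary | $s^r$ with $r\ge2$ | yes | yes |
| $\sum_t(s^t)^2\le B$, at least two rounds | quadratic | yes | no |
| A nondegenerate interval | $s^r$ with $1\le r<2$, or $s^2+\beta s$ with $\beta>0$ | no | yes |
| Whole epochs $\{1,\dots,Q\}$, $Q\ge2$ | quadratic | no | yes |
| $b\le\sum_ts^t\le B$, at least two rounds | any | no | no |

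## 3. Classification and Computation of Equilibria

### 3.1. Uniqueness of the NE

**Theorem 3.1 (Uniqueness).** *The following statements hold.*

1. *If $\mathcal F$ is root-concave, every game over $\mathcal F$ has exactly one NE. The best-response algorithm converges to it geometrically from every initial profile.*
2. *If $\mathcal F$ is not root-concave, some game over $\mathcal F$ has two NEs with different aggregate efforts. Its clients are identical and take part in every round. The multiplicity persists under all small changes of the parameters.*

*Proof.* See Sections 4.1 and 4.4. ∎

The next result describes what happens when base prices vanish.

**Proposition 3.2 (Zero base prices).** *Let $\mathcal F$ be root-concave, and allow $a_t\ge0$. Every NE with positive prices maximizes $P$. For Lebesgue-almost every $(\lambda_t)_{t\in[T]}$, there is at most one such NE.*

*Proof.* See Section 4.1. ∎

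The proof shows that two such NEs are proportional within each round. This is the flat direction found by Liu et al. (2026) at $\lambda^*$. By Theorem 3.1, any positive base price removes it.

### 3.2. Independent Sets and Greatest Equilibria

For a graph $G$, let $G^{(k)}$ be the graph obtained by replacing each edge with a path of $2k+1$ edges.

**Theorem 3.3 (Independent sets).** *Suppose that $\mathcal F$ is neither root-concave nor supermodular. Then there are an integer $k\ge1$ and numbers $x^-<x^+$ with the following property.*

*For every $\xi\in(0,(x^+-x^-)/2)$, there are $\epsilon>0$ and a polynomial-time map from graphs $G$ of maximum degree at most three to games over $\mathcal F$. The game has $O(|V(G)|)$ clients and rounds, and its parameters come from a fixed finite set of rationals. Each vertex of $G^{(k)}$ is one of its rounds, and:*

1. *In every $\epsilon$-NE, each vertex $v$ has $x_v$ within $\xi$ of $x^-$ or of $x^+$. The vertices of the second kind form an independent set of $G^{(k)}$.*
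2. *Every independent set of $G^{(k)}$ arises in this way from an exact NE.*

*Proof.* See Section 4.5. ∎

**Theorem 3.4 (Greatest NE).** *Every game over $\mathcal F$ has a greatest NE if and only if $\mathcal F$ is root-concave or supermodular.*

*Proof.* Sufficiency follows from Theorem 3.1(1) and Section 4.2. For necessity, apply Theorem 3.3 to a single edge, and take adjacent vertices $v,v'$ of $G^{(k)}$. Both $\{v\}$ and $\{v'\}$ arise from NEs. A greatest NE would have $x_v,x_{v'}\ge x^+-\xi$, which contradicts Theorem 3.3(1). ∎

### 3.3. Computation of NEs

For a set $\Omega$ of rounds of interest to the server, let $X_\Omega(s)=\sum_{t\in\Omega}x_t$.

Algorithms access a technology through an oracle that returns a $\delta$-response and its cost. Only inverse-polynomial $\delta$ is needed. Since $d$ is fixed, this oracle runs in polynomial time for finite rational technologies and for rational polytopes with rational quadratic costs.

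**Theorem 3.5 (Dichotomy).** *The following statements hold.*

1. *Let $\mathcal F$ be root-concave or supermodular. Given $\epsilon>0$ and a game with parameters in $[1/M,M]$, one can compute an $\epsilon$-NE $s$ such that $s\ge s^*-\epsilon$ for every NE $s^*$. The number of operations and oracle calls is polynomial in $m$, $T$, $M$ and $1/\epsilon$.*
2. *For every other $\mathcal F$, there are constants $M,\epsilon>0$ for which the following problem is NP-hard. Given a game with parameters in $[1/M,M]$, a set $\Omega$ and a number $Y$, distinguish between these two cases:*
   - *some NE has $X_\Omega\ge Y$;*
   - *every $\epsilon$-NE has $X_\Omega\le Y-\epsilon T$.*

*Proof.* See Sections 4.1, 4.2 and 4.5. ∎

The algorithm in (1) solves the problem in (2), so the two statements are complementary.

We next consider finding just one exact NE. A *budget game* has $a_t=0$, $\lambda_t=\lambda$, rational data, costs $\alpha_i\|s_i\|^2$ and strategy sets
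$$\Big\{s_i\in\mathbb R_+^{A_i}: b_i\le\sum_ts_i^t\le B_i\Big\}.$$
This is the total-budget model of Liu et al. (2026) with partial participation. Put $\bar\lambda=\min_i\alpha_i/\rho_i$, and let $\lambda^*\in(0,\bar\lambda]$ be the unique solution of $\ell(\lambda^*)=1$, where
$$\ell(\lambda)=\max_t\sum_{i:\,t\in A_i}\frac{\lambda\rho_i}{2\alpha_i-\lambda\rho_i}.\tag{3.1}$$
Under full participation, $\lambda^*$ is their jump point.

**Theorem 3.6 (Computational threshold).** *For budget games, the following statements hold.*

1. *If $\lambda\le\lambda^*$, an exact NE can be computed in polynomial time.*
2. *For every fixed $\eta>0$, computing an exact NE is CLS-complete on the games with $\lambda\le\min\{(1+\eta)\lambda^*,\bar\lambda\}$. This holds even if each client takes part in at most two rounds.*

*Proof.* See Section 4.6. ∎

### 3.4. Discussion of the Classification

**Remark 3.7 (Fragility of the quadratic model).** The stationary quadratic model lies on the boundary of the root-concave class. By Table 2, an arbitrarily small linear cost removes the guarantee of uniqueness, and so does restricting efforts to whole epochs.

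The two tractable classes also cannot be mixed. Clients with Euclidean budgets and quadratic costs are tractable, and so are clients with intervals and linear costs. A family containing both is NP-hard.

**Remark 3.8 (Scope).** The classification concerns all games over a family, so a particular game over a hard family may still be simple. Theorem 3.3 uses round-dependent rewards and partial participation. For any family, better-response steps find *some* $\epsilon$-NE in time polynomial in $m$, $T$, $M$ and $1/\epsilon$. This is why Theorem 3.5 concerns the best NE and Theorem 3.6 concerns exact NEs.

## 4. Technical Proofs

We first treat the two tractable classes. We then build a switch from any technology that is not root-concave, and an inhibitory link from any technology that is not supermodular. Combining the two proves Theorem 3.3.

### 4.1. Root-Concave Families

**Lemma 4.1.** *Let $f$ be convex and root-concave on $(0,\infty)^n$, and let $\sigma\in\partial f(y)$. Then, for all $y'>0$,*
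$$f(y')\le f(y)+\sum_t\sigma_t\frac{(y'_t)^2-y_t^2}{2y_t}.\tag{4.1}$$

*Proof.* Let $g$ be a supergradient of $v\mapsto f(\sqrt v)$ at $y^2$. Then
$$\langle\sigma,y'-y\rangle\le f(y')-f(y)\le\langle g,(y')^2-y^2\rangle.$$
The outer expressions are smooth and agree at $y'=y$, so their gradients agree there. Hence $\sigma=2gy$. ∎

In the next lemma, each client may have its own base prices $a_i^t\ge0$. The potential is then (2.2) with $a_tx_t$ replaced by $\sum_ia_i^t\rho_is_i^t$.

**Lemma 4.2.** *Let $\mathcal F$ be root-concave, and let $s$ be an NE at which all prices are positive. Then $s_i^t>0$ for $t\in A_i$. For any profile $\tilde s$, put $r_i^t=\tilde s_i^t/s_i^t$ and $w_i^t=\rho_is_i^t$. Then*
$$P(s)-P(\tilde s)\ge\frac12\sum_t\Big(\sum_ia_i^tw_i^t(r_i^t-1)^2+\lambda_t\sum_{i<j}w_i^tw_j^t(r_i^t-r_j^t)^2\Big),\tag{4.2}$$
*where the inner sums run over the clients in round $t$.*

*Proof.* Let $y_i^t=a_i^t+\lambda_tx_t+\lambda_tw_i^t>0$ and $\Pi_i(y)=\alpha_i\pi_i(y/\alpha_i)$. The reward of client $i$ is convex in its own strategy, with gradient $y_i$ at $s_i$. It lies above its tangent, so the best response $s_i$ also maximizes $\langle y_i,\cdot\rangle-\alpha_ic_i$. Thus $s_i\in\partial\Pi_i(y_i)$, and (4.1) applies. By continuity, it holds for all $y'\ge0$.

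If $s_i^t=0$, then (4.1) bounds $\Pi_i$ as the $t$-th price tends to infinity. This is impossible, because that coordinate does not vanish identically on $K_i$.

Taking $y'=y_ir_i$ in (4.1) gives
$$\alpha_ic_i(\tilde s_i)\ge\langle y',\tilde s_i\rangle-\Pi_i(y')\ge\alpha_ic_i(s_i)+\frac12\sum_ty_i^ts_i^t\big((r_i^t)^2-1\big).$$
Multiply by $\rho_i$ and sum over $i$. With the index $t$ suppressed, each round contributes the following amount to this lower bound on the increase in cost:
$$\sum_ia_iw_i\frac{r_i^2-1}2+\lambda\sum_{i\le j}w_iw_j\Big(\frac{r_i^2+r_j^2}2-1\Big).$$
The reward part of $P$ in that round is $\sum_ia_iw_i+\lambda\sum_{i\le j}w_iw_j$. It increases by
$$\sum_ia_iw_i(r_i-1)+\lambda\sum_{i\le j}w_iw_j(r_ir_j-1).$$
Subtracting the two displays gives (4.2). ∎

*Proof of Theorem 3.1(1) and of Theorem 3.5(1) for root-concave families.* Let $\nu=\min_ta_t/Q$ and $\|h\|_\rho^2=\sum_i\rho_i\|h_i\|^2$.

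**Step 1** (Uniqueness). For any NE $s^*$ and any profile $s$, (4.2) gives
$$P(s^*)-P(s)\ge\frac\nu2\|s-s^*\|_\rho^2.\tag{4.3}$$
Hence the NE is unique. Now apply the same inequality to client $i$ alone, with base prices $z_i(s)$. If $\hat s_i$ is its best response to $s_{-i}$, then
$$P_i(\hat s_i,s_{-i})-P_i(s)\ge\frac\nu2\|\hat s_i-s_i\|^2.\tag{4.4}$$

**Step 2** (Stability). Suppose that each $s_i$ is an exact response at $z_i(s)+e_i$, where $\|e\|_\infty\le\min_ta_t/2$. Then $s$ is an NE for the base prices $a_t+e_i^t$. Lemma 4.2 for that game yields
$$P(s^*)-P(s)\le\|e\|_\rho\|s-s^*\|_\rho-\frac\nu4\|s-s^*\|_\rho^2\le\frac{\|e\|_\rho^2}{\nu}.\tag{4.5}$$

**Step 3** (Convergence). Let $s^n$ be the profile after $n$ cycles, and let $D_n=P(s^*)-P(s^n)$. By (4.4),
$$D_{n-1}-D_n\ge\frac\nu2\|s^n-s^{n-1}\|_\rho^2,$$
so the steps tend to zero. For large $n$, Step 2 applies to $s^n$ with $\|e\|_\rho\le C\|s^n-s^{n-1}\|_\rho$, where $C$ depends only on the game. Hence $D_n\le C'(D_{n-1}-D_n)$ for a constant $C'$. Thus $D_n$ decays geometrically, and by (4.3) so does $\|s^n-s^*\|_\rho$.

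**Step 4** (Computation). Let a client switch to the oracle's $\delta$-response whenever this gains at least $\delta$. Each switch raises $P$ by at least $\delta/M$, and the range of $P$ is polynomially bounded. After polynomially many switches in $m,T,M,1/\delta$, we reach a $2\delta$-NE $s$.

Let $\hat s_i$ be the exact best response to $s_{-i}$. By (4.4), $\|\hat s_i-s_i\|^2\le4\delta/\nu$. For small inverse-polynomial $\delta$, Step 2 applies to $\hat s$ with $e=z(s)-z(\hat s)$. Together with (4.3), this gives $\|s-s^*\|_\infty\le\mathrm{poly}(m,T,M)\sqrt\delta$. An inverse-polynomial $\delta$ therefore suffices. ∎

*Proof of Proposition 3.2.* The first claim is (4.2). If $s$ and $\tilde s$ are two NEs with positive prices, both maximize $P$. Then (4.2) forces $r_i^t$ to take a common value $r^t$ in each round.

The function $(\lambda_t)_t\mapsto\max P$ is a maximum of affine functions, so it is convex and differentiable almost everywhere. At a point of differentiability, all maximizers have the same value of
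$$\frac{\partial P}{\partial\lambda_t}=\frac12\Big(x_t^2+\sum_i(w_i^t)^2\Big).$$
In any round with a client, this quantity is positive and is multiplied by $(r^t)^2$ when $s$ is replaced by $\tilde s$. Hence $r^t=1$. ∎

### 4.2. Supermodular Families

**Lemma 4.3.** *Let $\mathcal F$ be supermodular and $\eta>0$. Let $s_i$ and $\tilde s_i$ be $\delta$-responses at $z>0$ and at $\tilde z\ge z+\eta$. Then $s_i\le\tilde s_i+2\delta/\eta$.*

*Proof.* Completing the square in (2.3) gives
$$W_i(z)=\sup_{y>0}\Big\{\alpha_i\pi_i(y/\alpha_i)-\sum_t\frac{(y_t-z_t)^2}{4\rho_i\lambda_t}\Big\}.$$
The expression in braces is supermodular in $(y,z)$, so $W_i$ is supermodular. It is also convex, by (2.3). Its increments in any coordinate are therefore nondecreasing in all coordinates. With $e_t$ the $t$-th unit vector,
$$\eta s_i^t-\delta\le W_i(z+\eta e_t)-W_i(z)\le W_i(\tilde z)-W_i(\tilde z-\eta e_t)\le\eta\tilde s_i^t+\delta.\qquad∎$$

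*Proof of Theorems 3.4 and 3.5(1) for supermodular families.* Let $\Lambda=\max\{1,\max_t\lambda_t\sum_i\rho_i\}$. The map $s\mapsto z(s)$ is nondecreasing and $\Lambda$-Lipschitz in the sup norm. Fix an integer $n\ge1$, and put $\eta=n^{-2}$ and $\delta=\eta^2/(2\Lambda)$.

Let $z^0=z(Q\mathbf 1)+2(n+1)\eta$. For $0\le j<n$, let $s^j$ consist of $\delta$-responses at $z^j$, and set
$$z^{j+1}=z(s^j)+2(n-j)\eta.$$

**Step 1** (Domination). Let $s^*$ be any NE. Clearly $z^0\ge z(s^*)+\eta$. If $z^j\ge z(s^*)+\eta$, then Lemma 4.3 gives $s^j\ge s^*-\eta/\Lambda$, and therefore $z^{j+1}\ge z(s^*)+\eta$. By induction, these inequalities hold for all $j$.

**Step 2** (Monotonicity). Clearly $z^1\le z^0-\eta$. If $z^j\le z^{j-1}-\eta$, then Lemma 4.3 gives $s^j\le s^{j-1}+\eta/\Lambda$, and therefore $z^{j+1}\le z^j-\eta$.

**Step 3** (Stopping). There are at most $md$ coordinates, and each decreases by at most $\Lambda Q+4$ in total. So some $j<n$ satisfies
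$$\|z^j-z(s^j)\|_\infty\le\frac{md(\Lambda Q+4)+2}{n}.$$
The profile $s^j$ is a $(\delta+dQ\|z^j-z(s^j)\|_\infty)$-NE, and it dominates every NE up to $\eta$. A polynomially large $n$ proves Theorem 3.5(1).

Finally, let $n\to\infty$. The regret $W_i(z_i(s))-P_i(s)$ is lower semi-continuous in $s$. Any cluster point of the selected profiles is therefore an NE, and it dominates every NE. ∎

### 4.3. Groups of Small Clients

A profile $s$ is *$\delta$-competitive at $\tilde p\in\mathbb R^T$* if each $s_i$ maximizes $\langle\tilde p,\cdot\rangle-\alpha_ic_i$ up to $\delta$. Put
$$\delta_0=dQ^2\max_t\lambda_t\max_i\rho_i.$$

**Lemma 4.4.** *In any game, the following statements hold.*

1. *Every $\epsilon$-NE $s$ is $(\epsilon+\delta_0)$-competitive at $p(s)$.*
2. *Choose a closed interval $I_t$, possibly unbounded, for each round. Let $\tilde p_t(s)$ be the projection of $p_t(s)$ onto $I_t$. There is a profile $s$ that is $\delta_0$-competitive at $\tilde p(s)$, and that is an NE provided each $\tilde p_t(s)$ is farther than $\delta_0$ from the endpoints of $I_t$.*

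*Proof.* A deviation of client $i$ moves $p_t$ by at most $\lambda_t\rho_iQ\le\delta_0$. Ignoring these movements changes the payoff of the deviation by at most $\delta_0$. This proves (1).

For (2), define $\tilde P$ by replacing $a_tx_t+\lambda_tx_t^2/2$ in (2.2) with
$$\int_0^{x_t}\operatorname{proj}_{I_t}(a_t+\lambda_tx)\,dx.$$
Let $s$ maximize $\tilde P$. The integral is convex in $x_t$, with derivative $\tilde p_t(s)$. For any deviation $s_i'$,
$$0\ge\frac{\tilde P(s_i',s_{-i})-\tilde P(s)}{\rho_i}\ge\langle\tilde p(s),s_i'-s_i\rangle-\alpha_i\big(c_i(s_i')-c_i(s_i)\big)-\delta_0.$$
Thus $s$ is $\delta_0$-competitive. Under the distance condition, no deviation moves a price out of its interval. Every deviation then changes $P$ and $\tilde P$ equally, so $s$ is an NE. ∎

We specify games through *blueprints*. A blueprint consists of *shared rounds*, with positive parameters $a_t$ and $\lambda_t$, and of *groups*. A group has a technology, a cost coefficient $\alpha>0$ and a mass $w>0$. Each of its coordinates is assigned either to a shared round or to a *private round* used by no other group. A private round has $a_t>0$ and $\lambda_t\ge0$, and these numbers are part of the group's data.

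Let $p>0$ be the prices in the group's shared rounds. Its *response set* $\mathcal R(p)$ consists of the shared coordinates of all vectors $\sigma$ such that
$$\sigma\in\partial\pi\big((p,p')/\alpha\big),\qquad p'_t=a_t+\lambda_tw\sigma_t\quad\text{in each private round }t.\tag{4.6}$$

A *$\delta$-realization* of a blueprint is a game obtained as follows. Replace each $a_t$ and $\lambda_t$ by a positive number within $\delta$ of it. Replace each group by clients with its technology and rounds, with weights at most $\delta$, total weight within $\delta$ of $w$, and cost coefficients within $\delta$ of $\alpha$.

**Lemma 4.5.** *Fix a group, a compact set $C$ of positive shared prices, and $\eta>0$. There is $\delta>0$ with the following property.*

*In a $\delta$-realization of any blueprint containing the group, let $s$ be $\delta$-competitive at a vector that equals some $p\in C$ on the group's shared rounds and equals $p(s)$ on its private rounds. Let $\bar\sigma=w^{-1}\sum_i\rho_is_i$, summed over the group. Then the pair formed by $p$ and the shared part of $\bar\sigma$ is within $\eta$ of the graph of $\mathcal R$.*

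*Proof.* Otherwise, take counterexamples with $\delta\to0$. Pass to a subsequence along which $\bar\sigma$ and the group's price vector $\tilde p$ converge. For each client of the group and each $y$,
$$\alpha_i\pi(y/\alpha_i)\ge\alpha_i\pi(\tilde p/\alpha_i)+\langle y-\tilde p,s_i\rangle-\delta.$$
Average over the group and pass to the limit. This gives the inclusion in (4.6). The price equations in the private rounds also pass to the limit. The limit point is thus on the graph of $\mathcal R$, a contradiction. ∎

### 4.4. Switches and Links

A failure of root-concavity may be visible only when several prices move together. The next lemma concentrates it in one round, while keeping control of every solution of (4.6). For a nondecreasing function $S$, write $S[y]$ for the interval $[S(y-),S(y+)]$.

**Lemma 4.6 (Reduction to one round).** *Suppose that a technology is not root-concave. There is a nondecreasing $S\colon(0,\infty)\to[0,Q]$ such that:*

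1. *$S(p_1)/p_1<S(p_2)/p_2$ for some continuity points $p_1<p_2$ of $S$;*
2. *for all $\alpha,w>0$, there is a group with this technology, coefficient $\alpha$, mass $w$ and one shared round, for which $\mathcal R(p)\subseteq S[p/\alpha]$.*

*Proof.* Consider the restrictions of $\pi$ obtained by freezing some coordinates at positive values $\bar p_t$. Among those that are not root-concave, choose one with the fewest free coordinates. Write it as $f(p,q)$, where $p$ is one free coordinate and $q$ collects the others, if any. By minimality, $f(p,\cdot)$ is root-concave for every $p>0$.

**Step 1** (Choice of $S$). For vectors $\mu>0$ and $b\ge0$, define
$$g_{\mu,b}(p)=\sup_{q>0}\Big\{f(p,q)+\langle b,q\rangle-\tfrac12\langle\mu,q^2\rangle\Big\}.$$
We claim that
$$f(p,q)=\inf_{\mu>0}\Big\{g_{\mu,0}(p)+\tfrac12\langle\mu,q^2\rangle\Big\}.\tag{4.7}$$
The inequality $\le$ is immediate. For the converse, let $\mu/2$ decrease to a supergradient at $q^2$ of the concave nondecreasing function $v\mapsto f(p,\sqrt v)$.

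If every $g_{\mu,0}$ were root-concave, then (4.7) would make $f$ root-concave. So some $g_{\mu,0}$ is not. Since $g_{\mu,b}\to g_{\mu,0}$ pointwise as $b\to0$, some $g=g_{\mu,b}$ with $b>0$ is not root-concave either.

The function $g$ is convex, nondecreasing and $Q$-Lipschitz. Let $S$ be its right derivative. Wherever $S$ is continuous, the derivative of $g(\sqrt v)$ is $S(\sqrt v)/(2\sqrt v)$. This gives (1).

**Step 2** (The group). Make the coordinate $p$ shared and all others private. For a frozen coordinate, take $a_t=\alpha\bar p_t$ and $\lambda_t=0$. For a coordinate of $q$, take $a_t=\alpha b_t/\mu_t$ and $\lambda_t=\alpha/(w\mu_t)$.

Let $\sigma$ satisfy (4.6), and let $q$ be the non-frozen private prices divided by $\alpha$. Then $\mu_tq_t=b_t+\sigma_t$. Apply Lemma 4.1 to $f(p/\alpha,\cdot)$, and use $q_t'-q_t\le((q_t')^2-q_t^2)/(2q_t)$. For all $q'>0$,
$$f(p/\alpha,q')-f(p/\alpha,q)+\langle b,q'-q\rangle\le\sum_t(\sigma_t+b_t)\frac{(q_t')^2-q_t^2}{2q_t}=\tfrac12\langle\mu,(q')^2-q^2\rangle.$$
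Hence $q$ attains the supremum defining $g(p/\alpha)$. So $g$ lies above $f(\cdot,q)$ plus a constant, with equality at $p/\alpha$. The shared coordinate of $\sigma$ therefore belongs to $\partial g(p/\alpha)=S[p/\alpha]$. ∎

*Proof of Theorem 3.1(2).* Take one group from Lemma 4.6, with $\alpha=w=1$. Choose scalars $b,\mu>0$ such that
$$\frac{S(p_1)+b}{p_1}<\mu<\frac{S(p_2)+b}{p_2}.$$
Give the shared round the price $(b+x)/\mu$. In a $\delta$-realization, apply Lemma 4.4(2) with the interval $(-\infty,p_1]$ in the shared round and $\mathbb R$ elsewhere.

Suppose that the projected price is within $\delta_0$ of $p_1$. For small $\delta$, Lemma 4.5 makes the actual price close to $(b+S(p_1))/\mu$. This is below $p_1$ by a fixed margin, a contradiction. So there is an NE with price below $p_1$.

The interval $[p_2,\infty)$ likewise gives an NE with price above $p_2$. Both exist in every $\delta$-realization with $\delta$ small, which includes games with identical clients and their small perturbations. ∎

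We now build a switch with exactly two rest points, as close together as we wish. The upper one is a tangency, so that a very weak input decides whether it survives.

**Lemma 4.7 (Switch).** *Let $S$ be as in Lemma 4.6. There is a continuous $\bar S\colon(0,\infty)\to[0,Q]$ with the following properties.*

1. *For each $N\ge1$, there are $\beta_1,\dots,\beta_N>0$ such that*
$$\Big|\frac1N\sum_{n=1}^N\sigma_n-\bar S(y)\Big|\le\frac QN\qquad\text{whenever }y>0\text{ and }\sigma_n\in S[y/\beta_n].$$
2. *For each $\gamma_0>1$, there are $b,\mu>0$ and $0<y^-<y^+<\gamma_0y^-$ such that*
$$F(y)=\bar S(y)+b-\mu y$$
*is positive on $(0,y^-)$, zero at $y^-$ and $y^+$, and negative elsewhere.*

*Proof.* Let $\bar S(y)=\mathbb E\,S(ye^{-Z})$, where $Z$ is a centered Gaussian variable. Choose its variance positive but so small that $\bar S(p_1)/p_1<\bar S(p_2)/p_2$. In the variable $\log y$, the function $\bar S$ is a Gaussian convolution of a bounded function, so it is real-analytic.

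**Step 1** (Proof of (1)). Split $\mathbb R$ into $N$ intervals of equal probability for $Z$, and take $\log\beta_n$ in the interior of the $n$-th one. The oscillations of the monotone function $z\mapsto S(ye^{-z})$ on these intervals sum to at most $Q$. This gives (1).

**Step 2** (The critical base effort). Put $H(y)=y\bar S'(y)-\bar S(y)$ and $\varphi_b(y)=(\bar S(y)+b)/y$. Then
$$\varphi_b'(y)=\frac{H(y)-b}{y^2}.$$
Since $\varphi_0(p_1)<\varphi_0(p_2)$, the function $H$ is positive somewhere. In the variable $\log y$, the term $y\bar S'(y)$ is the convolution of a Gaussian density with a finite measure. It tends to zero as $y\to0$ and as $y\to\infty$. Hence $H$ is nonconstant and attains a maximum $b^*>0$ at some $y_0$.

By analyticity, $\varphi_{b^*}$ is strictly decreasing. Also by analyticity, there are $y_1<y_0<y_2<\gamma_0y_1$ such that $H$ is strictly increasing on $[y_1,y_0]$ and strictly decreasing on $[y_0,y_2]$.

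**Step 3** (Proof of (2)). For $b$ slightly below $b^*$, the function $H-b$ has exactly two zeros $y'<y^+$ in $[y_1,y_2]$. Both tend to $y_0$ as $b\uparrow b^*$. Set $\mu=\varphi_b(y^+)$, so that $\mu\to\varphi_{b^*}(y_0)$.

We have $(b/b^*)\varphi_{b^*}\le\varphi_b\le\varphi_{b^*}$. For $b$ close to $b^*$, it follows that $\varphi_b>\mu$ on $(0,y_1]$ and $\varphi_b<\mu$ on $[y_2,\infty)$. On $[y_1,y_2]$, the function $\varphi_b$ strictly decreases up to $y'$, strictly increases up to $y^+$, and then strictly decreases. So it takes the value $\mu$ at exactly one further point $y^-\in(y_1,y')$. Since $F=y(\varphi_b-\mu)$, this proves (2). ∎

**Lemma 4.8 (Link).** *Suppose that a technology is not supermodular. There are $\gamma_0>1$ and a restriction $h$ of its profit function to two coordinates such that:*

1. *for all $\alpha,w>0$, there is a group with this technology, coefficient $\alpha$, mass $w$ and two shared rounds, for which $\mathcal R(p,q)\subseteq\partial h(p/\alpha,q/\alpha)$;*
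2. *for every $\gamma\in(1,\gamma_0)$, there are $p^0,q^0>0$ at which the partial derivatives*
$$f_0=\partial_2h(p^0/\gamma,q^0),\qquad f_1=\partial_2h(p^0,q^0)$$
*exist and satisfy $f_0>f_1$.*

*Proof.* Increasing differences fail for some pair of coordinates, with the others frozen at positive values. Let $h$ be this restriction. Treating the frozen coordinates as in Lemma 4.6 gives (1).

There are $q'<q''$ and $p'<p''$ such that $\phi(p)=h(p,q'')-h(p,q')$ satisfies $\phi(p'')<\phi(p')$. Choose $\gamma_0>1$ with $\phi<\phi(p')$ on $[p'',\gamma_0p'']$. For $\gamma\in(1,\gamma_0)$, the sequence $p'\gamma^n$ meets this interval. So $\phi(p^0)<\phi(p^0/\gamma)$ for one of its terms $p^0$. The convex functions $h(p^0,\cdot)$ and $h(p^0/\gamma,\cdot)$ are integrals of their almost everywhere derivatives. A suitable $q^0\in(q',q'')$ therefore exists. ∎

### 4.5. Proofs of Theorem 3.3 and Theorem 3.5(2)

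We place a switch at each vertex and a link on each edge. Two difficulties arise. A link works only near one ratio of the prices at its ends, and we handle this by subdividing edges. Its effect is known in only one direction, and we handle this by orienting the graph and letting the link masses decrease along arcs.

*Proof of Theorem 3.3.* Take $\gamma_0$ from Lemma 4.8, and then $b,\mu,y^\pm,F$ from Lemma 4.7. Take $p^0,q^0,f_0,f_1$ from Lemma 4.8 with $\gamma=y^+/y^-$. Set
$$\Delta=f_0-f_1\in(0,Q],\qquad x^\pm=\mu y^\pm-b.$$

The map $\partial h$ is bounded and has a closed graph. So there is $\omega>0$ with the following property, in the sup norm. At points within $\omega$ of $(p^0/\gamma,q^0)$, the second coordinate of every subgradient is within $\Delta/10$ of $f_0$. At points within $\omega$ of $(p^0,q^0)$, it is within $\Delta/10$ of $f_1$.

**Step 1** (Orientation and scales). Let $r=q^0/p^0$. Choose $k\ge1$ such that $r'=r^{1+1/k}$ satisfies $|p^0r'-q^0|\le\omega/2$.

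On each subdividing path of $G^{(k)}$, choose an inner vertex at distance $k+1$ from one end and $k$ from the other. Orient both parts of the path toward it. Give the original vertices the scale $\chi_v=1$. Multiply the scale by $r$ along each arc of the longer part, and by $r'$ along each arc of the shorter part. This is consistent, because $r^{k+1}=(r')^k$.

Let $j(v)\in\{0,\dots,k+1\}$ be the length of the longest directed path ending at $v$. It strictly increases along arcs. Each vertex has in-degree $n_v\le2$ and out-degree at most three.

**Step 2** (The blueprint). Choose the following constants in order.

- Take $\zeta>0$ with $\zeta<y^-$, $\;2\zeta<y^+-y^-$, $\;\mu\zeta<\xi/2$ and $p^0\max\{1,r,r'\}\zeta/y^+\le\omega/4$.
- Let $F_0>0$ be the infimum of $|F(y)|$ over the $y>0$ at distance at least $\zeta/2$ from both $y^-$ and $y^+$.
- Take $\theta_0>0$ with $3Q\theta_0<\min\{F_0,b/2,\xi/2\}$, and put $\theta_{j+1}=\theta_j\Delta/(60Q)$.
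- Take $N$ with $Q/N\le\theta_{k+1}\Delta/20$, and take $\beta_1,\dots,\beta_N$ from Lemma 4.7.

Each vertex $v$ is a shared round with price
$$p_v=\frac{\chi_v(b_v+x_v)}{\mu},\qquad b_v=b+\theta_{j(v)}\Big(\frac\Delta2-n_vf_0\Big).$$
Note that $|b_v-b|\le3Q\theta_0$. Attach to $v$ the $N$ groups of Lemma 4.6 with masses $1/N$ and coefficients $\chi_v\beta_n$.

For each arc $u\to v$, add a group from Lemma 4.8 with mass $\theta_{j(v)}$ and coefficient $\chi_uy^+/p^0$. Its first shared coordinate is in round $u$ and its second is in round $v$.

Only finitely many kinds of groups and rounds occur, independently of $G$. All estimates below are therefore uniform in $G$.

**Step 3** (The equation at a vertex). Consider a $\delta$-realization and a profile $s$ that is $\delta'$-competitive at $\tilde p$. Assume that $\tilde p=p(s)$ in private rounds, and that each $\tilde p_v$ either equals $p_v(s)$ or lies in $\chi_v[y^--\zeta,y^++\zeta]$. The numbers $y_v=\tilde p_v/\chi_v$ then lie in a fixed compact subset of $(0,\infty)$. Define $e_v$ by
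$$\mu\Big(\frac{p_v(s)}{\chi_v}-y_v\Big)=F(y_v)+e_v.\tag{4.8}$$

Write $\theta=\theta_{j(v)}$. Up to errors that vanish as $\delta,\delta'\to0$, the left side of (4.8) is $b_v+x_v-\mu y_v$. By Lemma 4.5, and up to such errors, $x_v$ is the sum of three parts.

- The $N$ switch groups contribute an amount within $\theta\Delta/20$ of $\bar S(y_v)$. This uses Lemma 4.7(1), the monotonicity of $S$ and the uniform continuity of $\bar S$ on compact sets.
- The outgoing links contribute at most $3Q\theta_{j(v)+1}=\theta\Delta/20$.
- An incoming link $u\to v$ contributes $\theta\sigma_{uv}$. Here $\sigma_{uv}\in[0,Q]$ is the second coordinate of a subgradient of $h$ at a point within $\omega/4$ of
$$\Big(p^0\frac{y_u}{y^+},\;p^0\frac{\chi_v}{\chi_u}\frac{y_v}{y^+}\Big).\tag{4.9}$$

Take $\delta$ and $\delta'$ so small that the vanishing errors total at most $\theta_{k+1}\Delta/10$. Then
$$\Big|e_v-\theta\Big(\frac\Delta2+\sum_{u\to v}(\sigma_{uv}-f_0)\Big)\Big|\le\frac{\theta\Delta}5.\tag{4.10}$$
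In particular,
$$|e_v|\le3Q\theta_0<F_0.\tag{4.11}$$

Call $v$ *low* if $|y_v-y^-|\le\zeta$, and *high* if $|y_v-y^+|\le\zeta$. Suppose that $v$ is high and that each of its predecessors is low or high. By the choice of $k$ and $\zeta$, the point (4.9) is within $3\omega/4$ of $(p^0/\gamma,q^0)$ if $u$ is low, and of $(p^0,q^0)$ if $u$ is high. So $\sigma_{uv}-f_0$ is within $\Delta/10$ of $0$ or of $-\Delta$, respectively. Since $n_v\le2$, (4.10) gives
$$\begin{cases}e_v\ge\theta\Delta/10&\text{if no predecessor of }v\text{ is high},\\ e_v\le-\theta\Delta/10&\text{otherwise.}\end{cases}\tag{4.12}$$

**Step 4** (Equilibria give independent sets). Let $s$ be an $\epsilon$-NE. For small $\epsilon$ and $\delta$, Lemma 4.4(1) lets us use Step 3 with $\tilde p=p(s)$. Then (4.8) reads $F(y_v)=-e_v$. By (4.11), every $y_v$ is within $\zeta/2$ of $y^-$ or $y^+$. Since $x_v=\mu y_v-b_v+O(\delta)$, the effort $x_v$ is within $\xi$ of $x^-$ or $x^+$, respectively.

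If $v$ is high, then $F(y_v)\le0$, so $e_v\ge0$. By (4.12), no predecessor of $v$ is high. The high vertices thus form an independent set.

**Step 5** (Independent sets give equilibria). Let $U$ be an independent set. Apply Lemma 4.4(2) with $I_t=\mathbb R$ in private rounds and
$$I_v=\begin{cases}\chi_v[y^+,\,y^++\zeta]&\text{if }v\in U,\\ \chi_v[y^--\zeta,\,y^-+\zeta]&\text{if }v\notin U.\end{cases}$$
Step 3 applies, and the high vertices are exactly those of $U$. By (4.8), $F(y_v)+e_v$ can be positive only if $\tilde p_v$ is the right endpoint of $I_v$. It can be negative only if $\tilde p_v$ is the left endpoint.

Let $v\notin U$. By (4.11), $F(y_v)+e_v$ would be positive if $y_v\le y^--\zeta/2$, and negative if $y_v\ge y^-+\zeta/2$. Both cases are therefore excluded.

Let $v\in U$. The case $y_v\ge y^++\zeta/2$ is excluded in the same way. No predecessor of $v$ is high, so (4.12) gives $e_v\ge\theta_{k+1}\Delta/10$. Choose $\zeta'\in(0,\zeta/2)$ such that $|F|<\theta_{k+1}\Delta/10$ on $[y^+,y^++\zeta']$. Then $F(y_v)+e_v$ would be positive if $y_v\le y^++\zeta'$, so this case is excluded too.

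Every $\tilde p_v$ is thus at distance at least $\chi_v\zeta'$ from the endpoints of $I_v$. This margin does not depend on $\delta$, whereas $\delta_0\to0$ with $\delta$. For small $\delta$, the profile is an exact NE whose high vertices are $U$.

**Step 6** (The map). Fix sufficiently small $\delta$ and $\epsilon$. Fix one rational realization of each kind of group and round. The game is assembled from $O(|V(G)|)$ copies of these finitely many pieces, which takes polynomial time. ∎

*Proof of Theorem 3.5(2).* Let $\iota(G)$ denote the size of a largest independent set. There is a constant $g_0>0$ for which the following problem is NP-hard (Berman and Karpinski, 1999). Given an $n$-vertex graph $G$ of maximum degree three and an integer $z\le n$, distinguish $\iota(G)\ge z$ from $\iota(G)\le z-g_0n$.

Replacing one edge by a path of three edges raises $\iota$ by exactly one (Poljak, 1974). Hence $\iota(G^{(k)})=\iota(G)+k|E(G)|$.

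Apply Theorem 3.3 with $\Omega=V(G^{(k)})$, so that $|\Omega|\le(1+3k)n$. Put
$$Y_0=|\Omega|x^-+\big(z+k|E(G)|\big)(x^+-x^-).$$
If $\iota(G)\ge z$, some NE has $X_\Omega\ge Y_0-|\Omega|\xi$. If $\iota(G)\le z-g_0n$, every $\epsilon$-NE has
$$X_\Omega\le Y_0-g_0n(x^+-x^-)+|\Omega|\xi.$$
For a small constant $\xi$, these bounds differ by at least a constant times $n$, and $T=O(n)$. Using fixed rational approximations of $x^\pm$, choose $Y$ in the middle third of this gap. Decreasing $\epsilon$ if necessary completes the proof. ∎

### 4.6. Proof of Theorem 3.6

Put $w_i^t=\rho_is_i^t$ and $\kappa_i=\lambda\rho_i/(2\alpha_i-\lambda\rho_i)$. The potential of a budget game is
$$P=\frac\lambda2\sum_t\Big(x_t^2-\sum_i\frac{(w_i^t)^2}{\kappa_i}\Big).$$

**Step 1** (Upper bounds). If $\lambda\le\lambda^*$, the $\kappa_i$ in each round sum to at most one. By the Cauchy–Schwarz inequality, the quadratic form $P$ is nonpositive, hence concave. An exact maximizer is found in polynomial time by convex quadratic programming (Kozlov et al., 1979). This proves (1).

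If $\lambda\le\bar\lambda$, each payoff is concave in the client's own strategy. The NEs are then exactly the KKT points of $P$. Fearnley et al. (2024) prove that finding an exact KKT point of a quadratic program over a polytope is CLS-complete, and that it remains so over a box. This gives membership in CLS.

**Step 2** (Normalizing the instance). By the same result, it is CLS-hard to solve
$$z=\operatorname{proj}_{[-1,1]^n}\big(z+\tfrac12(Az+g)\big)\tag{4.13}$$
for a rational symmetric matrix $A$ and a rational vector $g$. Fix a rational $\tau$ with $0<\tau\le\min\{\eta/2,1/4\}$.

Scaling $A$ and $g$ by one positive number does not change the solutions. So we may assume $\|A\|_\infty\le\tau$ and $\|g\|_\infty\le1$, where the matrix norm is the largest absolute row sum. Put
$$L=I-(2I+A)^{-1},\qquad f=(2I+A)^{-1}g.$$
The matrix $L$ is symmetric. The Neumann series gives $\|L-I/2\|_\infty\le\tau$ and $\|f\|_\infty\le1$.

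**Step 3** (The game). Take $\lambda=1$ and all $\rho_i=1$. Any value $\kappa_i\in(0,1)$ is obtained with $\alpha_i=(1+1/\kappa_i)/2>1$, so that $\lambda<\bar\lambda$.

A *splitter* $(u,v,\kappa,B)$ is a client with parameter $\kappa$ who must spend exactly $2B$ in rounds $u$ and $v$. Write its strategy as $(B+y,B-y)$, and call $y$ its shift. Its equilibrium condition is
$$y=\operatorname{proj}_{[-B,B]}\big(\kappa(x_u-x_v)/2\big).\tag{4.14}$$

Create rounds $j^+$ and $j^-$ for each $j\in[n]$, and the following clients.

- For each $j$, a main splitter $(j^+,j^-,1/2,1)$, whose shift is denoted by $z_j$.
- For each $j$, an auxiliary splitter $(j^+,j^-,\kappa,7)$ with $\kappa=L_{jj}-\sum_{l\ne j}|L_{jl}|>0$.
- For each $j<l$ with $L_{jl}\ne0$, two auxiliary splitters with $\kappa=2|L_{jl}|$ and $B=7$. They join $(j^+,l^-)$ and $(j^-,l^+)$ if $L_{jl}>0$. They join $(j^+,l^+)$ and $(j^-,l^-)$ if $L_{jl}<0$.
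- In each round $j^\pm$, a one-round client with $\kappa=\tau$ and a fixed effort. This effort is chosen so that $x_{j^\pm}=C\pm f_j$ when all shifts vanish, where $C=7n+3$.

In each round, the auxiliary parameters sum to $\sum_l|L_{jl}|\le1/2+\tau\le3/4$. So $\ell(1)\le1+2\tau\le1+\eta$. By (3.1), $\ell(1/(1+\eta))\le\ell(1)/(1+\eta)\le1$. Hence $\lambda\le(1+\eta)\lambda^*$.

**Step 4** (Decoding). At an NE, let $R=\max_t|x_t-C|$. By (4.14), $R\le2+\frac34R$, so $R\le8$. Every auxiliary shift is then at most $6$ in absolute value before projection, so these projections are inactive.

Let $D_j=(x_{j^+}-x_{j^-})/2$. The two splitters of a pair $\{j,l\}$ contribute $|L_{jl}|D_j+L_{jl}D_l$ to $D_j$. Summing all contributions gives $D=f+z+LD$, that is,
$$D=(2I+A)(z+f)=2z+Az+g.$$
For the main splitters, (4.14) says that $z=\operatorname{proj}_{[-1,1]^n}(D/2)$. This is (4.13), which proves hardness. ∎

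## 5. Conclusions and Future Work

We have classified FL games with increasing affine prices by the profit functions of their clients. Root-concavity is exactly the condition for uniqueness, and it explains the behavior found by Liu et al. (2026). Supermodularity is the only other condition that guarantees a greatest equilibrium. Every remaining family encodes independent sets. For total budgets with quadratic costs, the critical reward factor also separates polynomial-time from CLS-complete equilibrium computation.

Three questions remain open.

1. Is finding an arbitrary exact NE CLS-hard for every family in the third class that consists of rational polytopes with quadratic costs? Theorem 3.6 treats total budgets only.

2. How do the classes change for nonlinear price rules? The finite-player game then need not have a potential.

3. Which reward schedule should the server choose under a limit on total payments? For root-concave families, Theorem 3.1 makes this an optimization problem with no ambiguity about the resulting equilibrium.
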